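# THE EXACT ORDER OF THE NON-UNIFORM BERRY–ESSEEN ERROR FOR U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T_n$ be a $U$-statistic of degree $m$ in i.i.d. observations, standardized by its linear part, whose variance is finite and positive. For every $p>2$ we bound $\sup_x(1+|x|)^p|P(T_n\le x)-\Phi(x)|$ from above and from below by one explicit functional of the kernel. The bounds agree up to constants depending only on $m$ and $p$, and up to an additive term which is of order $n^{-1/2}$ for a fixed kernel and law. We also sharpen the inequality of Wang (2002) and give a non-uniform version of Friedrich's inequality under the same moments. For a fixed kernel and law and $p>2$, we find necessary and sufficient conditions for the rate $n^{-1/2}$.

*Key words and phrases:* Exact rate of convergence, non-uniform Berry–Esseen bound, two-sided bound, $U$-statistic.

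## 1. Introduction and Main Results

Consider i.i.d. observations $X_1,\dots,X_n$ and a symmetric measurable kernel $h$ of $m$ arguments, $2\le m\le n$, with $E|h|<\infty$ and $Eh=0$. Writing $X_I=(X_j)_{j\in I}$ for $I\subseteq\{1,\dots,n\}$, the associated $U$-statistic is
$$U_n=\binom nm^{-1}\sum_{|I|=m}h(X_I).$$
Let $E_j$ denote integration over $X_j$, and let
$$g_k(X_1,\dots,X_k)=\prod_{j\le k}(1-E_j)\prod_{k<j\le m}E_j\;h(X_1,\dots,X_m),\qquad g=g_1 .$$
Our only other standing assumption is $0<\sigma_g^2=Eg^2(X_1)<\infty$. Hoeffding's decomposition reads
$$T_n:=\frac{\sqrt n\,U_n}{m\sigma_g}=\sum_{1\le |I|\le m}\eta_I,\qquad \eta_I=\frac{\sqrt n}{m\sigma_g}\binom m{|I|}\binom n{|I|}^{-1}g_{|I|}(X_I).\tag{1}$$
The linear terms are $\xi_j=\eta_{\{j\}}=g(X_j)/(\sigma_g\sqrt n)$. The remainder is $\Lambda_n=\sum'\eta_I$, where $\sum'$ always runs over $2\le|I|\le m$. With $\Phi$ the standard normal distribution function, we study
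$$\Delta_p=\sup_{x\in\mathbb R}\,(1+|x|)^p\,|P(T_n\le x)-\Phi(x)|.$$
We put $\lambda_{k,s}=E|g_k|^s/\sigma_g^s$ and $\gamma=\sum'E\eta_I^2$.

For sums of independent variables, upper bounds on $\Delta_p$ are classical; see Michel (1976). Bounds in the reverse direction were given by Hall (1982, 1983) and Hall and Barbour (1984).

For $U$-statistics most is known about $\Delta_0$. Improving on Callaert and Janssen (1978), Friedrich (1989) proved for $m=2$ that
$$\Delta_0\le An^{-1/2}(\lambda_{1,3}+\lambda_{2,5/3}).\tag{2}$$
These exponents cannot be lowered (Bentkus, Götze and Zitikis (1994)). Higher degrees were treated by Bentkus and Götze (1995), and Wang and Weber (2006) found the leading term and the exact asymptotic rate for degree two. Jing, Liu, Wang and Zhou (2026) settled a conjecture of Bentkus, Jing and Zhou (2009), and deduced that
$$\Delta_0\le A(m)\Big\{nE|\xi_1|^3+\gamma+\sum_{k=2}^m\binom nk\big|E\xi_1\cdots\xi_k\eta_{\{1,\dots,k\}}\big|\Big\}.$$

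The non-uniform results are less precise. After Zhao and Chen (1983), Wang (2002) showed for $m=2$, $p\ge3$ and $n\ge2+\lambda_{1,3}^3$ that
$$\Delta_p\le A(p)\,n^{-1/2}\Big\{\frac{E|g|^p}{\sigma_g^p}+\frac{Eh^2}{\sigma_g^2}+n^{-(p-1)/2}\frac{E|h|^p}{\sigma_g^p}\Big\}.\tag{3}$$
Chen and Shao (2007) covered all degrees for $2<p\le3$, with explicit dependence on $m$. In their bounds the remainder costs at least a multiple of $\gamma^{1/2}$.

Here we determine the order of $\Delta_p$ for each kernel. Put $\bar\xi_j=\xi_j\mathbf 1(|\xi_j|\le1)$ and $\bar\xi_I=\sum_{j\in I}\bar\xi_j$, and define
$$\beta=nE\min(\xi_1^2,\xi_1^{2m}),\qquad \kappa_r=nE\bar\xi_1^{\,r}+r\sum{}'E\eta_I\bar\xi_I^{\,r-1},\qquad \kappa=\sum_{r=3}^{2m-1}|\kappa_r|,$$
$$G_B=\Big(\sum_{I\supseteq B}E(\eta_I^2\mid X_B)\Big)^{1/2},\qquad \tau_p=\sup_{y\ge1}\;y^p\sum_{1\le|B|\le m}P(G_B>y),$$
$$\mathcal E_p=\beta+\kappa+\gamma+\gamma^{p/2}+\tau_p .$$
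The $\kappa_r$ play the role of truncated cumulants, and $G_B$ measures the effect of the observations $X_B$ on $T_n$. When $m=2$ and $\sigma_g=1$, with $\bar g=g\mathbf 1(|g|\le\sqrt n)$,
$$\kappa=\frac{|E\bar g^3(X_1)+3E\bar g(X_1)\bar g(X_2)g_2(X_1,X_2)|}{\sqrt n},\qquad \gamma=\frac{Eg_2^2}{2(n-1)}.$$
Finally, as in Chen and Shao (2007), let $c_g$ be the least number with $Eg^2\mathbf 1(|g|>c_g\sigma_g)\le\sigma_g^2/2$, and set $a=\min(1,c_g/\sqrt n)$. Then $(2n)^{-1/2}\le a\le2n^{-1/2}\lambda_{1,3}$.

**Theorem 1.1.** *For every $p>2$ there is a constant $A$, depending only on $m$ and $p$, such that for all $n\ge m$,*
$$A^{-1}(\mathcal E_p+a)\le\Delta_p+a\le A(\mathcal E_p+a).\tag{4}$$
*In particular $\Delta_p$ and $\mathcal E_p$ are finite or infinite together.*

The kernel and the law may depend on $n$. Any upper bound for $\Delta_p$ that is at least a multiple of $a$, as (3) is, follows from (4) up to a constant. An additive term is needed on both sides. If $\Lambda_n=0$ and $g=\pm1$, then $\mathcal E_p=O(n^{-1})$ while $\Delta_p$ has order $n^{-1/2}$. If $\Lambda_n=0$ and $g(X_1)$ is normal, then $\Delta_p=0<\mathcal E_p$.

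As an example, let $N\le n$ be even and let $X_1$ take $N$ values, half of them with probability $3/(2N)$ each and the others with probability $1/(2N)$ each. Take the collision kernel $h(x,y)=N\mathbf 1(x=y)-5/4$. Then $|g|\le3/4$, $\sigma_g^2=3/16$, $E|g_2|=O(1)$ and $Eg_2^2\asymp N$. Also $\tau_p=0$ for large $n$. Hence
$$\Delta_p+n^{-1/2}\asymp n^{-1/2}+N/n .$$
For $N\asymp n^{3/4}$ the true order is $n^{-1/4}$, whereas (3) diverges and the bounds of Chen and Shao give at best $n^{-1/8}$.

Theorem 1.1 rests on a pointwise estimate that needs no further moments. Let
$$\zeta_j=\bar\xi_j-E\bar\xi_j,\qquad V=\sum_{j=1}^n\zeta_j,\qquad R=T_n-V,$$
$$\gamma_*=\sum{}'E\min(\eta_I^2,|\eta_I|),\qquad \delta=a+\beta+\kappa+\gamma_* .$$

**Theorem 1.2.** *For every $q\ge2$ there is a constant $A$, depending only on $m$ and $q$, such that $\Delta_0\le A\delta$ and, for $0<y\le x$,*
$$P(R>x+y)-A\delta y^{-q}\le P(T_n>x)-\{1-\Phi(x)\}\le P(R>x-y)+A\delta y^{-q}.\tag{5}$$
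*The same holds with $(-T_n,-R)$ in place of $(T_n,R)$.*

This gives the following bounds in terms of moments. Put $p_k=(2k+1)/(2k-1)$, so that $p_1=3$ and $p_2=5/3$, and let $\mathcal L=\sum_{k=1}^m\lambda_{k,p_k}$.

**Theorem 1.3.** *For all $n\ge m$,*
$$\Delta_{p_m}\le A(m)\,n^{-1/2}\mathcal L,\tag{6}$$
*and for every $p>2$,*
$$\Delta_p\le A(m,p)\Big\{n^{-1/2}\mathcal L+\sum_{k=1}^mn^{1-kp/2}\lambda_{k,p}+\sum_{k=2}^m(n^{1-k}\lambda_{k,2})^{p/2}\Big\}.\tag{7}$$

For $m=2$, (6) says that Friedrich's bound (2) holds with the extra factor $(1+|x|)^{-5/3}$. In the same case (7) becomes
$$\Delta_p\le A(p)\Big\{\frac{\lambda_{1,3}+\lambda_{2,5/3}}{\sqrt n}+\frac{\lambda_{1,p}}{n^{p/2-1}}+\frac{\lambda_{2,p}}{n^{p-1}}+\Big(\frac{\lambda_{2,2}}n\Big)^{p/2}\Big\}.$$
For $p\ge3$ this implies (3), with no restriction on $n$.

Our last result identifies the fixed kernels for which the rate in (3) holds. Write $\|Y\|_{p,\infty}^p=\sup_{y>0}y^pP(|Y|>y)$.

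**Theorem 1.4.** *Let $p>2$, and let $h$ and the law of $X_1$ be fixed. Then $\Delta_p=O(n^{-1/2})$ if and only if*
$$\|h\|_{p,\infty}<\infty,\qquad \|g\|_{3,\infty}<\infty,\qquad \sup_{y>0}|Eg^3\mathbf 1(|g|\le y)|<\infty.\tag{8}$$
*For $p>3$ the first condition implies the other two. If the first condition fails, then $\Delta_p=\infty$ for every $n$.*

We do not claim (4) for $p\le2$, and we do not track how the constants depend on $m$.

Section 2 contains the proofs. There $A$ and $c$ are positive constants that may change from line to line and depend only on $m$ and the exponents in use. The same applies to $O(\cdot)$ and $\asymp$, except in the proof of Theorem 1.4.

The Hoeffding components of a function $Y$ of independent variables are denoted by $Y_I$. They are *canonical*: $Y_I$ depends only on $X_I$, and $E_jY_I=0$ for $j\in I$. We say that $Y$ has degree at most $k$ if $Y_I=0$ for $|I|>k$. Complex numbers $z=\theta+it$ always have $|\theta|\le1$. We also write
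$$\langle z\rangle=1+|z|,\qquad w_q(x)=(1+|x|)^{-q},\qquad \ell=nE\xi_1^2\mathbf 1(|\xi_1|>1).$$
Note that $\ell\le\beta\le1$, $n^{-1}\le2a^2$ and $w_q(x+y)\le w_q(x)(1+|y|)^q$.

## 2. Proofs of Main Results

**Proof of Theorem 1.1.** We use Theorem 1.2, whose proof below does not depend on Theorem 1.1. The value of $\Delta_p$ is unchanged if $P(T_n\le x)$ is replaced by $P(T_n<x)$. Use $\Delta_0\le A\delta$ for $|x|\le2$, and (5) with $y=|x|/2$ and $q=\max(p,2)$ otherwise. This gives
$$\Delta_p\le A\Big\{\delta+\sup_{y\ge1}y^pP(|R|>y)\Big\},\qquad p>0.\tag{9}$$
The left inequality in (5), with $y=x$ and $q=p$, gives
$$\|R\|_{p,\infty}^p\le A(\Delta_p+\delta),\qquad p\ge2.\tag{10}$$
In the expansion of $\bar\xi_I^{\,r-1}$, a monomial that misses some $j\in I$ is orthogonal to $\eta_I$. Since $\sum'\prod_{j\in I}E\xi_j^2\le A$, the Cauchy–Schwarz inequality yields, for $3\le r\le2m-1$,
$$|\kappa_r-nE\bar\xi_1^{\,r}|\le A\sum{}'E\Big[|\eta_I|\prod_{j\in I}|\bar\xi_j|\Big]\le A\gamma^{1/2}.\tag{11}$$
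Two lemmas are needed.

**Lemma 2.1.** *Let $Y_I$, $2\le|I|\le m$, be canonical, with $\gamma_0=\sum'EY_I^2<\infty$. Then $\sum'|EY_Ie^{z\bar\xi_I}|\le A\langle z\rangle^m\gamma_0^{1/2}$, and*
$$\Big|z\sum{}'EY_Ie^{z\bar\xi_I}-\sum_{r=3}^{2m-1}\frac{z^r}{(r-1)!}\sum{}'EY_I\bar\xi_I^{\,r-1}\Big|\le A\langle z\rangle^{2m}(\gamma_0\beta)^{1/2}.$$

*Proof.* Let $k=|I|$. Because $Y_I$ is canonical,
$$EY_Ie^{z\bar\xi_I}=E\Big[Y_I\prod_{j\in I}(e^{z\bar\xi_j}-1)\Big]=z^kE\Big[Y_I\prod_{j\in I}\bar\xi_j\int_{[0,1]^I}\exp\Big(z\sum_{j\in I}v_j\bar\xi_j\Big)dv\Big].$$
The first bound follows by Cauchy–Schwarz.

Next expand the last exponential to degree $2m-2-k$, and note that $2m-1-k\ge m-1$. Thus $EY_Ie^{z\bar\xi_I}$ differs from its Taylor polynomial of degree $2m-2$ by at most
$$A|z|^{2m-1}E\Big[|Y_I|\prod_{j\in I}|\bar\xi_j|\max_{j\in I}|\bar\xi_j|^{m-1}\Big].$$
Sum over $I$ and apply Cauchy–Schwarz, using
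$$\sum{}'E\Big[\prod_{j\in I}\bar\xi_j^2\max_{j\in I}\bar\xi_j^{2m-2}\Big]\le AnE\bar\xi_1^{2m}\le A\beta.\qquad\square$$

For square-integrable $Y$ put $G_B(Y)^2=\sum_{I\supseteq B}E(Y_I^2\mid X_B)$. The upper bound for $\|Y\|_{p,\infty}$ in the next lemma, and the induction that proves it, are essentially due to Giraudo (2024, Theorem 1.3).

**Lemma 2.2.** *If $p>2$ and $Y\in L^2$ is centred and of degree at most $m$, then*
$$\|Y\|_{p,\infty}^p\asymp\|Y\|_2^p+\sup_{y>0}y^p\sum_{1\le|B|\le m}P(G_B(Y)>y).$$

*Proof.* Let $d_j$ be martingale differences in a Hilbert space, and let $v^2=\sum_jE(\|d_j\|^2\mid\mathcal F_{j-1})$. For $r\ge2$ the Burkholder–Rosenthal inequality (Pinelis (1994, Theorem 4.1)) gives
$$E\Big\|\sum d_j\Big\|^r\le A\Big(Ev^r+\sum E\|d_j\|^r\Big).$$
With $\psi(y)=\min(1,y^{p+1})$ it follows that
$$E\psi\Big(\Big\|\sum d_j\Big\|\Big)\le A\Big\{E\psi(v)+\sum E\psi(\|d_j\|)\Big\}.\tag{12}$$
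To see this, stop the martingale just before its predictable variance exceeds 1, and discard the increments of norm greater than 1. The sum changes with probability at most $P(v>1)+\sum P(\|d_j\|>1)$. Recentring the remaining increments moves the sum by at most $\min(1,v^2)$. Now take $r=p+1$.

We claim that $E\psi(\|Y\|)\le A\sum_{|B|\le m}E\psi(G_B(Y))$ for every Hilbert-valued $Y$ of degree at most $m$, centred or not. Here $B=\emptyset$ is included, and squares in $G_B$ mean squared norms. The case $m=0$ is trivial.

For the induction step, note that $\|EY\|\le G_\emptyset(Y)$, and apply (12) to $d_j=\sum_{\max I=j}Y_I$. Given $X_j$, the variable $d_j$ has degree at most $m-1$, so
$$E\psi(\|d_j\|)\le A\sum_{\max B=j}E\psi(G_B(Y)).$$
Moreover $v=\|\tilde Y\|$, where $\tilde Y=(d_j(X_1,\dots,X_{j-1},\cdot))_{j\le n}$ takes values in a direct sum of $L^2$ spaces. This variable has degree at most $m-1$, and $G_B(\tilde Y)\le G_B(Y)$. The claim follows.

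Apply the claim to $Y/y$. For $B=\emptyset$ use $\psi(u)\le u^p$. For the other sets use $E\psi(G/y)=(p+1)\int_0^1u^pP(G>uy)\,du$. This proves the upper bound.

For the lower bound, first note that $\|Y\|_2\le A\|Y\|_{p,\infty}$. For $F\in L^2$ of any degree put $\mathcal NF=\prod_j\frac12(1+E_j)F=\sum_I2^{-|I|}F_I$ and
$$G_B^*(F)^2=E\Big[\Big(\prod_{j\in B}(1-E_j)\mathcal NF\Big)^2\Bigm|X_B\Big]=\sum_{I\supseteq B}4^{-|I|}E(F_I^2\mid X_B).$$
The first expression shows that $G_B^*$ is subadditive and that $G_B^*(F)\le2^{|B|}\|F\|_\infty$. The second shows that $\sum_BEG_B^*(F)^2\le EF^2$ and $G_B(Y)\le2^mG_B^*(Y)$. Splitting $Y$ according to whether $|Y|\le y$, we obtain
$$\sum_{|B|\le m}P(G_B(Y)>4^{m+1}y)\le y^{-2}EY^2\mathbf 1(|Y|>y)\le Ay^{-p}\|Y\|_{p,\infty}^p.\qquad\square$$

We turn to (4). If $\Delta_p<\infty$, then $ET_n^2<\infty$ because $p>2$. The terms in (1) are then orthogonal, and
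$$\gamma=ET_n^2-1=\int_0^\infty2y\,\big[P(|T_n|>y)-2\{1-\Phi(y)\}\big]\,dy\le A\Delta_p.\tag{13}$$
So we may assume $\gamma<\infty$. We first check that
$$\|R\|_{p,\infty}^p+\beta+\gamma\asymp\gamma^{p/2}+\tau_p+\beta+\gamma.\tag{14}$$
We have $\gamma\le ER^2\le\gamma+\ell$. Also $|G_B(R)-G_B|\le2$, since $|\zeta_j|\le2$. Hence, for $y\ge4$, if one of $G_B(R)$ and $G_B$ exceeds $y$, the other exceeds $y/2$. The range $y\le4$ is covered by
$$y^p\sum_{B\ne\emptyset}P(G_B(R)>y)\le A\sum_BEG_B(R)^2\le A(\beta+\gamma),$$
$$\sum_{B\ne\emptyset}P(G_B>1)\le nP(|\xi_1|>1/2)+4\sum_BEG_B(\Lambda_n)^2\le A(\beta+\gamma).$$
Thus Lemma 2.2 gives (14).

Since $\gamma_*\le\gamma$, the upper bound in (4) follows from (9) and (14). By (10), (13) and (14), the lower bound will follow from
$$\beta+\kappa\le Ad,\qquad d=\Delta_p+n^{-1}.\tag{15}$$

By (11) and (13), $\beta+\kappa\le A(1+d)$. We may therefore suppose that $d$ is smaller than a suitable constant. Let $|t|\le1$, and put
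$$f(t)=Ee^{it\xi_1},\qquad D(t)=it\sum{}'E\Big[\eta_I\prod_{j\in I}(e^{it\xi_j}-1)\Big],\qquad \Xi(t)=n\{f(t)-1\}+\frac{t^2}2+D(t).$$
The absolute values of the terms of $D$ sum to at most $A\gamma^{1/2}$. Since $|f-1|\le1/(2n)$, we have $f^{n-k}=e^{n(f-1)}+O(n^{-1})$ for $0\le k\le m$. Expanding $e^{it\Lambda_n}$ to first order and using (13),
$$Ee^{itT_n}=e^{n(f-1)}(1+D)+O(d)=e^{-t^2/2+\Xi(t)}+O(d).$$
On the other hand, $|Ee^{itT_n}-e^{-t^2/2}|\le\int|P(T_n\le x)-\Phi(x)|\,dx\le Ad$. As $|\Xi|\le2$, and $|e^w-1|\ge c|w|$ for $|w|\le2$, we conclude that
$$|\Xi(t)|\le Ad,\qquad|t|\le1.\tag{16}$$

Replacing $\xi_j$ by $\bar\xi_j$ in $D$ removes the part of each expectation where $\max_{j\in I}|\xi_j|>1$. By Cauchy–Schwarz this costs at most $A(\gamma\ell)^{1/2}$. Lemma 2.1 now gives
$$D(t)=\sum_{r=3}^{2m-1}\frac{(it)^r}{r!}(\kappa_r-nE\bar\xi_1^{\,r})+O\big((d\beta)^{1/2}\big).\tag{17}$$

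For $0\le v\le1/m$, consider the functional $F\mapsto\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}F(jv)$. It annihilates polynomials of degree below $2m$, and it maps $t\mapsto e^{ity}$ to $\{2\sin(vy/2)\}^{2m}$. Apply it to $\Xi$ and integrate over $v$. Since $\int_0^{1/m}\sin^{2m}(vy/2)\,dv\ge c\min(1,y^{2m})$, (16) and (17) give
$$\nu:=nE\min(1,\xi_1^{2m})\le A\{d+(d\beta)^{1/2}\}.\tag{18}$$

Next write $n(f-1)+t^2/2=nE(e^{it\xi_1}-1-it\xi_1+t^2\xi_1^2/2)$. On $|\xi_1|\le1$ use Taylor's formula. On $|\xi_1|>1$ use $|e^{it\xi_1}-1-it\xi_1|\le2|\xi_1|$ and $nE|\xi_1|\mathbf 1(|\xi_1|>1)\le(\nu\ell)^{1/2}$. Because $\nu,\ell\le\beta$, (17) leads to
$$\Xi(t)=\frac{\ell t^2}2+\sum_{r=3}^{2m-1}\frac{\kappa_r(it)^r}{r!}+O\big(\{(\nu+d)\beta\}^{1/2}\big).$$
The coefficients of a polynomial of degree below $2m$ are bounded by $A$ times its maximum modulus on $[-1,1]$. So by (16),
$$\ell+\kappa\le A\big[d+\{(\nu+d)\beta\}^{1/2}\big].\tag{19}$$
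Since $\beta\le\nu+\ell$, (19) implies $\beta\le A(\nu+d)$. Then (18) implies $\beta\le Ad$, and (19) gives $\kappa\le Ad$. This establishes (15), and with it Theorem 1.1. $\square$

**Proof of Theorem 1.2.** We condition so that $T_n$ becomes a polynomial in random signs, for which all moments are comparable. A third-order expansion is then available, however few moments $h$ has. Choosing each observation from a pair by a random sign is a known device; see de la Peña and Montgomery-Smith (1995). Expanding over a block of variables at high frequencies is also classical, and is used by Wang (2002) and by Bentkus, Jing and Zhou (2009).

By the inequality of Bonami (1970) and Hölder's inequality, every polynomial $Q$ of degree at most $2m$ in independent symmetric signs satisfies
$$(E|Q|^r)^{1/r}\asymp\|Q\|_2,\qquad0<r<\infty,\tag{20}$$
with constants depending only on $m$ and $r$.

In the next lemma the underlying independent variables are arbitrary and need not have a common law.

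**Lemma 2.3.** *Let $\zeta_j$ be any function of the $j$th variable, with $E\zeta_j=0$, $|\zeta_j|\le2$ and $\sum E\zeta_j^2\le1$. Let $V=\sum\zeta_j$, and let $Y\in L^2$ have degree at most $2m$.*

(i) *We have $Ee^{|V|}Y^2\le AEY^2$.*

(ii) *Let $b_j$ be half the difference of two independent copies of $\zeta_j$. If $\sum Eb_j^2\mathbf 1(|b_j|\le\alpha)\ge1/20$, then $|EYe^{zV}|\le A\|Y\|_2e^{-ct^2}$ for $|t|\le1/\alpha$.*

*Proof.* Let $M_j(z)=Ee^{z\zeta_j}$. Then $1\le M_j(\theta)\le1+AE\zeta_j^2$ and $E|e^{z\zeta_j}-1|^2\le A|z|^2E\zeta_j^2$.

(i) Write $F=F_0+F_1$ with $F_0=E_jF$. The cross term in $E_je^{\pm\zeta_j}F^2$ is $2F_0E_j[(e^{\pm\zeta_j}-1)F_1]$. Therefore
$$E_je^{\pm\zeta_j}F^2\le(1+AE\zeta_j^2)F_0^2+AE_jF_1^2 .$$
Using this for each $j$ in turn gives $Ee^{\pm V}Y^2\le\prod_j(1+AE\zeta_j^2)\sum_IA^{|I|}EY_I^2$, which proves (i).

(ii) We have $1-\cos y\ge y^2/3$ for $|y|\le2$, and so
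$$|M_j(z)|^2\le M_j(\theta)^2-e^{-4}E(1-\cos2tb_j)\le M_j(\theta)^2\exp\{-ct^2Eb_j^2\mathbf 1(|b_j|\le\alpha)\}.$$
Each $t^2Eb_j^2\mathbf 1(|b_j|\le\alpha)$ is at most 1. Hence $\prod_{j\notin I}|M_j(z)|\le Ae^{-ct^2}$ whenever $|I|\le2m$. Now
$$EYe^{zV}=\sum_IE\Big[Y_I\prod_{j\in I}(e^{z\zeta_j}-1)\Big]\prod_{j\notin I}M_j(z),$$
and Cauchy–Schwarz bounds this by $A\|Y\|_2\langle z\rangle^{2m}e^{-ct^2}$. Decreasing $c$ absorbs the power of $\langle z\rangle$. $\square$

Fix a random variable $Z$, independent of all others, whose density is a Schwartz function and whose characteristic function $\chi$ vanishes outside $[-1/8,1/8]$. For instance, take a density proportional to the squared Fourier transform of a narrow, even, smooth bump function. Put $K_a(x)=P(aZ\le x)$ and
$$H(x;V,Y)=E\{K_a(x-V)-YK_a'(x-V)\}.$$
As a function of $x$, this has limits 0 and 1 at $\mp\infty$. Its Fourier–Stieltjes transform is $\chi(at)E(1+itY)e^{itV}$. By Fourier inversion, if $F_1$ and $F_2$ are functions of this kind, with transforms $f_1$ and $f_2$, then
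$$F_1(x)-F_2(x)=\frac{i}{2\pi}\int e^{-itx}\,\frac{f_1(t)-f_2(t)}t\,dt .$$

Suppose that $a\le1/8$, and let $\mathcal D=\{z:|\theta|\le1,\ |t|\le1/(4a)\}$. Let $\varphi$ be entire, with $|\varphi(z)|\le C_1e^{-ct^2}$ on $\mathcal D$. Let $\rho$ be smooth and vanish for $|t|>1/(8a)$, and let its derivatives of orders $0,\dots,\lceil q\rceil$ be bounded by $C_2$. Cauchy's estimates on discs of radius 1, followed by integration by parts, give
$$\Big|\int e^{-itx}\rho(t)\varphi(it)\,dt\Big|\le AC_1C_2\,w_q(x).\tag{21}$$

**Lemma 2.4.** *Let $a\le1/8$ and $L=\sum b_j\varepsilon_j$, where the $\varepsilon_j$ are independent symmetric signs and the constants $b_j$ satisfy $|b_j|\le4a$ and $1/10\le\sum b_j^2\le1$. Let $Q$ be a polynomial of degree at most $m$ in the signs, and let $s=\|Q\|_2$. Then*
$$|EQK_a'(x-L)|\le As\,w_q(x).\tag{22}$$
*If $s\le1$, then also*
$$|P(L+Q\le x)-H(x;L,Q)|\le A(a+s^2)w_q(x).\tag{23}$$

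*Proof.* Lemma 2.3(ii) with $\alpha=4a$, together with (20), gives
$$|EQ^ke^{zL}|\le As^ke^{-ct^2},\qquad z\in\mathcal D,\quad k=0,1,2.\tag{24}$$
Now (22) follows from (21).

Let $s\le1$, and put $u=a+s^2$, $H=H(\cdot\,;L,Q)$, $F(x)=P(L+Q\le x)$ and $F_u(x)=P(L+Q+uZ\le x)$. All moments of $L$, $Q$ and $Z$ are bounded. Using this, (21) and (24), we get for every $r>0$
$$|H'(x)|+|F(x)-H(x)|+|F_u(x)-H(x)|\le A(r)w_r(x).\tag{25}$$
We may therefore assume that $u$ is small. Define
$$f(t)=Ee^{it(L+Q)},\qquad f_1(t)=E(1+itQ)e^{itL},\qquad f_2(t)=f_1(t)-\tfrac12t^2EQ^2e^{itL}.$$
The main step is to prove
$$\int_{|t|\le1/(8u)}|f(t)-f_2(t)|\,\frac{dt}{|t|}\le Au^{5/4}.\tag{26}$$
By (20), $|f-f_2|\le A|t|^3u^{3/2}$. This suffices on $|t|\le u^{-1/12}$.

Let $u^{-1/12}<|t|\le1/(8u)$, and put $v=u^{-1/10}t^{-2}$. Then $\max b_j^2\le v\le u^{1/15}\le1/20$. So there are at least $1/(40v)$ disjoint blocks $B$ of indices with $v\le\sum_{j\in B}b_j^2\le2v$. Write $Q$ in multilinear form, and let $Q^B$ be the sum of its monomials that involve an index in $B$. Each monomial meets at most $m$ blocks, so for some block
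$$t^2\|Q^B\|_2^2\le40m\,t^2vs^2\le40m\,u^{9/10}.$$

By (20), replacing $e^{itQ^B}$ in $f(t)$ by $Y=1+itQ^B-(tQ^B)^2/2$ costs at most $Au^{27/20}$, and $\|Y\|_2\le A$. Now condition on the signs outside $B$, which fixes $Q-Q^B$. Apply Lemma 2.3(ii) to the real and imaginary parts of $Y$, with
$$\zeta_j=b_j\varepsilon_j/\sqrt{2v}\quad(j\in B),\qquad\alpha=4a/\sqrt{2v},\qquad z=it\sqrt{2v}.$$
We find that $|f(t)|\le A\exp(-cu^{-1/10})+Au^{27/20}$. In the same range $|f_2(t)|\le Au^2$, by (24). This range thus contributes at most $Au^{27/20}\log(1/u)$, and (26) follows.

The transform of $F_u-H$, divided by $t$, equals
$$\chi(ut)\frac{f(t)-f_2(t)}t-\frac12\chi(ut)\,tEQ^2e^{itL}+f_1(t)\int_a^u\chi'(yt)\,dy .$$
Use (26) for the first term, and (21) and (24) for the other two. This gives $|F_u-H|\le Au^{5/4}+Auw_q$. Where $w_q\ge u^{1/4}$, this is at most $Auw_q$. Elsewhere $w_{5q}\le uw_q$, and (25) applies. Hence
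$$|F_u(x)-H(x)|\le Au\,w_q(x)\quad\text{for all }x.\tag{27}$$

It remains to remove $Z$. By (25) and (27),
$$P(|Z|\le1)\,P(|L+Q-x|\le u)\le F_u(x+2u)-F_u(x-2u)\le Au\,w_q(x).$$
Covering a longer interval by intervals of length $2u$, we get
$$P(|L+Q-x|\le u|y|)\le Au(1+|y|)^{q+1}w_q(x).$$
Therefore $|F(x)-F_u(x)|\le P(|L+Q-x|\le u|Z|)\le Au\,w_q(x)$. With (27), this proves (23). $\square$

We return to $T_n$, with $\zeta_j$, $V$ and $R$ as in Section 1. Until further notice, assume that $\delta\le\delta_0$, where $\delta_0=\delta_0(m)\le1/8$ is small. For $2\le|I|\le m$ put
$$\eta_I'=\prod_{j\in I}(1-E_j)\{\eta_I\mathbf 1(|\eta_I|\le1)\},\qquad \eta_I''=\prod_{j\in I}(1-E_j)\{\eta_I\mathbf 1(|\eta_I|>1)\},$$
and let $\eta''_{\{j\}}=\xi_j-\zeta_j$. Then $R=R'+R''$, where $R'=\sum'\eta_I'$ and $R''=\sum_I\eta_I''$, and
$$ER'^2\le\gamma_*,\qquad\sum_IE|\eta_I''|\le2^m\gamma_*+2\ell\le A\delta.\tag{28}$$

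We check the hypothesis of Lemma 2.3(ii) with $\alpha=4a$. Let $e_1=\mathbf 1(|\xi_1|\le4a)$. We know that $E\xi_1=0$, $E\xi_1^2(1-e_1)\le1/(2n)$ and $na^2\ge1/2$. It follows that
$$E\xi_1^2e_1\ge\frac1{2n},\qquad Ee_1\ge\frac{15}{16},\qquad(E\xi_1e_1)^2\le\frac1{32n}.$$
So half the difference $b_j$ of two independent copies of $\zeta_j$ satisfies
$$\sum_jEb_j^2\mathbf 1(|b_j|\le4a)\ge\frac n2\{E\xi_1^2e_1\cdot Ee_1-(E\xi_1e_1)^2\}\ge\frac7{32}>\frac15.\tag{29}$$

**Lemma 2.5.** *If $\delta\le\delta_0$, then $|H(x;V,R')-\Phi(x)|\le A\delta w_q(x)$.*

*Proof.* Let $\Psi(z)=E(1+zR')e^{zV}$. We show that
$$|\Psi(z)-e^{z^2/2}|\le A\delta e^{-ct^2},\qquad z\in\mathcal D.\tag{30}$$
By (29) and Lemma 2.3(ii), $|\Psi(z)|\le Ae^{-ct^2}$ on $\mathcal D$. This gives (30), with a smaller $c$, when $\langle z\rangle>\delta^{-1/(8m)}$.

Let $\langle z\rangle\le\delta^{-1/(8m)}$, and put
$$M=Ee^{z\bar\xi_1},\qquad\mu=nE\bar\xi_1,\qquad N=n(M-1)-\mu z-\frac{z^2}2,\qquad D=z\sum{}'E\eta_I'e^{z\bar\xi_I}.$$
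We have $|\mu|\le\ell$, $|M-1|\le A\langle z\rangle^2/n$ and $\langle z\rangle^4/n\le2\delta$. Hence $e^{-\mu z}M^{n-k}=e^{z^2/2+N}\{1+O(\delta)\}$ for $0\le k\le m$. By the first bound in Lemma 2.1,
$$\Psi(z)=e^{-\mu z}\Big\{M^n+z\sum{}'M^{n-|I|}E\eta_I'e^{z\bar\xi_I}\Big\}=e^{z^2/2+N}\{1+D+O(\delta)\}.$$

Taylor's formula gives $N=\sum_{r=3}^{2m-1}z^rnE\bar\xi_1^{\,r}/r!+O(\beta\langle z\rangle^{2m})$. Expand $D$ by Lemma 2.1. By (28), replacing $\eta_I'$ by $\eta_I$ in the resulting coefficients costs $O(\delta)$. Thus
$$N+D=\sum_{r=3}^{2m-1}\frac{\kappa_rz^r}{r!}+O(\delta\langle z\rangle^{2m})=O(\delta\langle z\rangle^{2m}).$$
Since $|D|\le A\delta^{1/2}\langle z\rangle^{m+1}$, we also have $|N|+|D|\le A\delta^{1/2}\langle z\rangle^{2m}\le A$. Consequently
$$e^N(1+D)=1+N+D+O(|N|^2+|D|^2)=1+O(\delta\langle z\rangle^{4m}),$$
and (30) follows.

The entire function $\{\Psi(z)-e^{z^2/2}\}/z$ satisfies the same bound; for $|z|\le1$ use the maximum principle. Inversion and (21) give $|H(x;V,R')-E\Phi(x-aZ)|\le A\delta w_q(x)$. Finally, the mean value theorem gives $|E\Phi(x-aZ)-\Phi(x)|\le Aa\,w_q(x)$. $\square$

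We now construct an event $\Gamma$ such that
$$E\{(1+|V|)^q\mathbf 1_{\Gamma^c}\}+E\{|R|^q\mathbf 1_\Gamma\}\le A\delta,\tag{31}$$
$$|P(T_n\le x,\Gamma)+\mathbf 1(x\ge0)P(\Gamma^c)-\Phi(x)|\le A\delta w_q(x),\qquad x\in\mathbb R.\tag{32}$$

Take independent copies $X_j^+,X_j^-$ of $X_1$ and independent symmetric signs $\varepsilon_j$, and realize the sample as $X_j=X_j^{\varepsilon_j}$. Let $b_j$ be half the difference between the values of $\zeta_j$ at $X_j^+$ and at $X_j^-$. Put
$$\Omega_0=\Big\{\sum_jb_j^2\mathbf 1(|b_j|\le4a)\ge1/10\Big\}.$$
The summands are independent and lie in $[0,16a^2]$. By (29) and Chernoff's bound, $P(\Omega_0^c)\le e^{-c/a^2}$.

On $\Omega_0$, let $J$ be the shortest initial segment of $\{j:|b_j|\le4a\}$ with $\sum_{j\in J}b_j^2\ge1/10$. This sum is at most $1/10+16a^2\le1$. Off $\Omega_0$, let $J=\emptyset$.

Let $\mathcal G$ be generated by all the pairs and by the variables $\varepsilon_j\mathbf 1(j\notin J)$, and write $E_{\mathcal G}$ for conditional expectation. The set $J$ depends only on the pairs. Hence, given $\mathcal G$, the signs indexed by $J$ are still independent and symmetric. We have
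$$V=V_0+L,\qquad V_0=E_{\mathcal G}V,\qquad L=\sum_{j\in J}b_j\varepsilon_j .$$
Given $\mathcal G$, the variables $R$, $R'$ and $R''$ are polynomials of degree at most $m$ in these signs. Denote their conditional $L^2$ norms by $s$, $s'$ and $s''$, and set
$$\Gamma=\Omega_0\cap\{s\le1\},\qquad\omega=s'^2+s''.$$
Since $s\le s'+s''$, we have $\min(1,s^2)\le2\omega$.

We claim that
$$Ee^{|V_0|}(a+\omega)\le A\delta.\tag{33}$$
Let $Q$ be $R'^2$ or $R''$. By (20), Cauchy–Schwarz and $E_{\mathcal G}e^{|L|}\le A$,
$$(E_{\mathcal G}Q^2)^{1/2}\le A(E_{\mathcal G}|Q|^{1/2})^2\le AE_{\mathcal G}|Q|e^{-|L|}\le Ae^{-|V_0|}E_{\mathcal G}|Q|e^{|V|}.$$
Lemma 2.3(i) gives $Ee^{|V|}R'^2\le A\gamma_*$ and $Ee^{|V_0|}\le Ee^{|V|}\le A$. By independence and $|\zeta_j|\le2$, we also have $Ee^{|V|}|\eta_I''|\le AE|\eta_I''|$. With (28), these bounds prove (33).

Now $\mathbf 1_{\Gamma^c}\le2\omega+\mathbf 1_{\Omega_0^c}$ and $E_{\mathcal G}(1+|V|)^q\le Ae^{|V_0|}$. On $\Gamma$ we have $E_{\mathcal G}|R|^q\le As^q\le A\omega$, by (20). So (31) follows from (33), with Cauchy–Schwarz used on $\Omega_0^c$.

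To prove (32), let $\Theta=K_a(x-V)-R'K_a'(x-V)$. By Lemma 2.5, $E\Theta=\Phi(x)+O(\delta w_q(x))$. We estimate $E\Theta$ in four parts.

1. On $\Gamma$, apply (23) to $R$ and (22) to $R''$, both at the point $x-V_0$. This gives
$$|P(T_n\le x\mid\mathcal G)-E_{\mathcal G}\Theta|\le A(a+s^2+s'')w_q(x-V_0)\le A(a+\omega)e^{|V_0|}w_q(x).$$

2. On $\Omega_0\setminus\Gamma$ we have $s'\le s'^2+1\le3\omega$. By (22),
$$|E_{\mathcal G}R'K_a'(x-V)|\le A\omega e^{|V_0|}w_q(x).$$

3. Since $0\le K_a'\le Aa^{-1}w_q$, Hölder's inequality gives
$$E\{|R'|K_a'(x-V)\mathbf 1_{\Omega_0^c}\}\le Aa^{-1}P(\Omega_0^c)^{1/4}w_q(x)\le Aa\,w_q(x).$$

4. On $\Gamma^c$ we use
$$|K_a(x-V)-\mathbf 1(x\ge0)|\le P(|V+aZ|\ge|x|\mid V)\le A(1+|V|)^qw_q(x).$$

Taking expectations and using (31) and (33), we obtain (32).

If $\delta>\delta_0$, then (31) and (32) hold with $\Gamma=\emptyset$, because $Ee^{|V|}\le A$. So they hold in all cases, and they give $\Delta_0\le A\delta$ at once.

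Let $0<y\le x$. By (32), $P(T_n>x,\Gamma)=1-\Phi(x)+O(\delta y^{-q})$. Moreover
$$P(T_n>x,\Gamma^c)\le P(R>x-y)+P(|V|>y,\Gamma^c),$$
$$P(T_n>x,\Gamma^c)\ge P(R>x+y)-P(|R|>y,\Gamma)-P(|V|>y,\Gamma^c).$$
Markov's inequality and (31) now give (5). Replacing $h$ by $-h$ changes the signs of $T_n$ and $R$ and leaves $\delta$ unchanged, which gives the last assertion. $\square$

**Proof of Theorem 1.3.** By (1), $|\eta_I|\le An^{1/2-k}|g_k(X_I)|/\sigma_g$ for $|I|=k$. Hence
$$\sum_{|I|=k}E|\eta_I|^{p_k}\le An^{-1/2}\lambda_{k,p_k}.\tag{34}$$
It follows that $a$, $\beta$, $\gamma_*$ and $nE|\bar\xi_1|^r$ for $r\ge3$ are all at most $An^{-1/2}\mathcal L$.

The exponent conjugate to $p_k$ is $k+1/2$. So Young's inequality gives
$$|\eta_I|\prod_{j\in I}|\bar\xi_j|\le|\eta_I|^{p_k}+\prod_{j\in I}|\bar\xi_j|^{k+1/2}.$$
For $k\ge2$ we have $(nE|\bar\xi_1|^{k+1/2})^k\le(nE|\bar\xi_1|^{5/2})^2\le nE|\xi_1|^3$. The first inequality in (11) now bounds $\kappa$, and we obtain $\delta\le An^{-1/2}\mathcal L$.

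For $1\le s\le2$ one has $E|\sum_{|I|=k}\eta_I|^s\le A\sum_{|I|=k}E|\eta_I|^s$; see Bentkus, Jing and Zhou (2009, (2.5)). The linear part of $R$ has variance at most $\ell$. Therefore, by (34), for $y\ge1$,
$$P(|R|>y)\le A\ell y^{-2}+An^{-1/2}\sum_{k=2}^m\lambda_{k,p_k}y^{-p_k}\le An^{-1/2}\mathcal L\,y^{-p_m}.$$
Together with (9), this proves (6).

For $p>2$ and $j\ge1$, Jensen's inequality gives
$$\sum_{|B|=j}EG_B(R)^p\le A\sum_{k=j}^mn^j(n^{k-j}n^{1-2k})^{p/2}\lambda_{k,p}\le A\sum_{k=j}^mn^{1-kp/2}\lambda_{k,p}.\tag{35}$$
Also $ER^2\le\ell+A\sum_{k=2}^mn^{1-k}\lambda_{k,2}$ and $\ell^{p/2}\le\delta$. Thus (7) follows from (9) and Lemma 2.2. $\square$

**Proof of Theorem 1.4.** Constants may now depend on $h$ and on the law of $X_1$. If $\Delta_p<\infty$ for some $n$, then $\tau_p<\infty$ by Theorem 1.1. Since $G_I\ge|\eta_I|$, every $g_k$ lies in weak $L^p$, and hence so does $h$.

Suppose that $\|h\|_{p,\infty}<\infty$. Conditional expectations preserve weak $L^r$ for $r>1$. So $g_k$ lies in weak $L^p$, and $E(g_k^2\mid X_1,\dots,X_j)$ lies in weak $L^{p/2}$. Counting powers of $n$ as in (35), with $k\ge2$, gives
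$$\sup_{y>0}y^p\sum_{B\ne\emptyset}P(G_B(\Lambda_n)>y)=O(n^{1-p}).$$
Further, $a\asymp n^{-1/2}$ and $\gamma=O(n^{-1})$, and (11) gives $\kappa_r=nE\bar\xi_1^{\,r}+O(n^{-1/2})$. We also have $|\xi_j|\le G_{\{j\}}\le|\xi_j|+G_{\{j\}}(\Lambda_n)$ and $nP(|\xi_1|>1/2)\le A\beta$. Finally,
$$\beta+\sum_{r=4}^{2m-1}n|E\bar\xi_1^{\,r}|\asymp nE\min(\xi_1^2,\xi_1^4).$$
Theorem 1.1 therefore reduces to
$$\Delta_p+n^{-1/2}\asymp n^{-1/2}+nE\min(\xi_1^2,\xi_1^4)+n|E\bar\xi_1^3|+\sup_{y\ge1}y^p\,nP(|\xi_1|>y).\tag{36}$$

Under (8), $g$ lies in weak $L^{\max(p,3)}$, and each term on the right of (36) is $O(n^{-1/2})$.

Conversely, suppose that the right side of (36) is $O(n^{-1/2})$. Then $P(|g|>\sigma_g\sqrt n)=O(n^{-3/2})$, so $\|g\|_{3,\infty}<\infty$. Also $Eg^3\mathbf 1(|g|\le y)$ is bounded along the points $y=\sigma_g\sqrt n$. Between two consecutive such points it varies by at most $\sigma_g^3(n+1)^{3/2}P(|g|>\sigma_g\sqrt n)=O(1)$. This gives (8).

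If $p>3$, the condition $\|h\|_{p,\infty}<\infty$ implies $E|g|^3<\infty$, and hence the other two conditions. $\square$
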